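\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\boldsymbol{u}}
\DeclareMathOperator{\sgn}{sgn}

\title{A short derivation of the exact region determined by\\ Kendall's tau and Spearman's rho}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Schreyer, Paulin and Trutschnig describing the set $\Omega$ of all jointly attainable values of Kendall's $\tau$ and Spearman's $\rho$. The sharp bound is read as an inequality between a quadratic and a cubic form on a simplex, and a counterexample is excluded by the first and second derivative tests at a minimizer. No induction and no classification of permutations are needed. A scaling argument then shows that every point satisfying the bounds is attained by mutually completely dependent random variables.
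\end{abstract}

\section{Introduction}
Kendall's $\tau$ and Spearman's $\rho$ both measure the tendency of two random variables to increase together. For variables with continuous distribution functions they depend only on the copula $A$, that is, on the joint distribution function of the variables after each has been transformed to be uniform on $[0,1]$. If $(U_1,V_1)$ and $(U_2,V_2)$ are independent with distribution function $A$, then
\[
\tau(A)=\E\sgn\big((U_1-U_2)(V_1-V_2)\big),\qquad \rho(A)=12\,\E(U_1V_1)-3 .
\]
How far the two coefficients can disagree is described by the set
\[
\Omega=\big\{(\tau(A),\rho(A)):\ A \text{ is a copula}\big\}.
\]
The classical restrictions on $\Omega$ are the inequality $|3\tau-2\rho|\le 1$ of \citet{Dan} and the inequality
\begin{equation}\label{DS}
\rho\ge \tfrac12(1+\tau)^2-1
\end{equation}
of \citet{DS}, together with its mirror image; see also \citet{Kr} and \citet{GN}. The set itself was found by \citet{SPT}. Let $\Phi(-1)=-1$, and for $n\ge2$ and $-1+\frac2n\le x\le -1+\frac{2}{n-1}$ let
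\begin{equation}\label{Phi}
\Phi(x)=-1-\frac{4}{n^2}+\frac3n+\frac{3x}{n}-\frac{n-2}{\sqrt2\,n^2\sqrt{n-1}}\,(n-2+nx)^{3/2}.
\end{equation}
Their theorem states that
\begin{equation}\label{goal}
\Omega=\Omega_\Phi:=\big\{(x,y)\in[-1,1]^2:\ \Phi(x)\le y\le-\Phi(-x)\big\}.
\end{equation}
Exact regions for other pairs of coefficients have recently been obtained by optimal transport \citep{AR,ARS}. That approach works with supporting lines, which cannot suffice here because $\Omega$ is not convex.

The original proof of \eqref{goal}, the only one we know of in the literature, is an induction on the length of a weighted permutation. It solves a constrained problem for symmetric polynomials, constructs perturbations for permutations containing the pattern $123$ or $3412$, classifies the permutations avoiding both patterns, and treats these by two further arguments. A homotopy then fills the region.

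In this paper we prove \eqref{goal} without any of these steps. We retain only the graph that records which pairs of points are concordant, and we examine the vertex weights at which the bound would fail by the largest amount. The key observation is that the first derivative test traps all weighted degrees strictly between the two block lengths of the extremal copula. Once this is known, the second derivative test shows that the graph is a disjoint union of cliques, and a one-line count gives a contradiction.

Several ingredients come from earlier work. The extremal copulas, the use of concavity under shifts of weight, and the ordinal sums in Section 5 are taken from \citet{SPT}. Shifting weight between two vertices is a standard device in extremal graph theory \citep{MS,Bo}. The plan of minimizing the defect, excluding the corners of the boundary by a convex bound, and differentiating elsewhere is that of \citet{Ra}, \citet{Ni} and \citet{Re} for clique densities. \citet{KKRW} met Razborov's edge--triangle region in the study of the permutation patterns $12$ and $123$. Our graph inequality can also be deduced from Razborov's much harder theorem (Remark \ref{razborov}), so what we contribute is its direct proof. None of the results just cited is used in our proofs.

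Section 2 fixes notation and expresses $\tau$ and $\rho$ through concordant pairs. Section 3 parametrizes the boundary. The inclusion $\Omega\subseteq\Omega_\Phi$ is proved in Section 4 and the reverse inclusion in Section 5. Section 6 has some closing comments, and the Appendix matches our parametrization with formula \eqref{Phi}.

\section{Notation and Preliminaries}
A \emph{shuffle} is a bijection $h$ of $[0,1]$ that preserves Lebesgue measure and consists of finitely many linear pieces of slope $\pm1$. We write $A_h$ for the copula of the mutually completely dependent pair $(U,h(U))$, where $U$ is uniform on $[0,1]$. The values of $h$ at the break points do not affect $A_h$ and will be left unspecified. The simplex of probability vectors in $\mathbb{R}^m$ is denoted by $\Delta_m$.

Two points $(u,v)$ and $(u',v')$ are \emph{concordant} if $(u-u')(v-v')>0$, and \emph{discordant} if this product is negative. Given a copula $A$, let $Z_i=(U_i,V_i)$, $i\ge1$, be independent with distribution function $A$. Almost surely there are no ties in either coordinate. Put
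\begin{align*}
p(A)&=\mathbb{P}(Z_1 \text{ and } Z_2 \text{ are concordant}),\\
q(A)&=\mathbb{P}(\text{at least two of the three pairs among } Z_1,Z_2,Z_3 \text{ are concordant}).
\end{align*}
It is classical that $\rho$ can be expressed through three observations \citep[see][]{Kr}. We need the following form of this fact.

\begin{lem}\label{pq}
Every copula $A$ satisfies $\tau(A)=2p(A)-1$ and $\rho(A)=2q(A)-1$.
\end{lem}
\begin{proof}
The first identity is immediate. For the second, list three points from left to right and call their heights $v,v',v''$. If $v<v''$, then $v<v'$ or $v'<v''$, so at least two pairs are concordant. Likewise, if $v>v''$, at least two pairs are discordant. Thus the majority always agrees with the outer pair. Given $Z_1$ and $Z_2$, the probability that they are the outer pair among $Z_1,Z_2,Z_3$ is $|U_1-U_2|$. By symmetry,
\begin{align*}
2q(A)-1&=3\,\E\big[(U_1-U_2)\sgn(V_1-V_2)\big]=6\,\E\big[U_1\sgn(V_1-V_2)\big]\\
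&=6\,\E\big[U_1(2V_1-1)\big]=\rho(A).\qedhere
\end{align*}
\end{proof}

\section{Basic properties of $\Omega$ and of its boundary}
Replacing $(U,V)$ by $(U,1-V)$ changes the signs of both $\tau$ and $\rho$, and turns a shuffle $h$ into the shuffle $1-h$. So $\Omega=-\Omega$, and we can concentrate on the lower boundary, which we now describe in the coordinates $(p,q)$.

For $n\ge2$ and $r\in[\frac1n,\frac1{n-1}]$ put $s=1-(n-1)r\in[0,r]$ and
\[
P_n(r)=(n-1)r^2+s^2,\qquad Q_n(r)=(n-1)r^3+s^3 .
\]
Since $ds/dr=-(n-1)$, we have
\begin{equation}\label{PQ}
P_n'(r)=2(n-1)(r-s),\qquad Q_n'(r)=3(n-1)(r^2-s^2).
\end{equation}
Hence $P_n$ increases strictly from $\frac1n$ to $\frac1{n-1}$, while $Q_n$ increases strictly from $\frac1{n^2}$ to $\frac1{(n-1)^2}$. The rules
\[
g(0)=0,\qquad g(P_n(r))=Q_n(r)
\]
therefore define a continuous, strictly increasing function $g:[0,1]\to[0,1]$ with $g(\frac1n)=\frac1{n^2}$ for all $n\ge1$. Eliminating $r$ (see the Appendix) gives
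\begin{equation}\label{gPhi}
\Phi(2p-1)=2g(p)-1\qquad(0\le p\le1).
\end{equation}

\begin{lem}\label{glem}
Let $p=P_n(r)\in(\frac1n,\frac1{n-1})$, so that $0<s<r$. Then $g$ is smooth near $p$, and
\begin{gather}
g'(p)=\frac32(r+s),\qquad g''(p)=-\frac{n-2}{n-1}\cdot\frac{3}{4(r-s)}\ \ge\ -\frac{3}{4(r-s)},\label{gder}\\
g(p)=(r+s)p-rs,\qquad r-p=s(r-s).\label{gid}
\end{gather}
\end{lem}
\begin{proof}
Smoothness and \eqref{gder} follow from \eqref{PQ} and $d(r+s)/dr=-(n-2)$. For \eqref{gid}, sum $x(x-r)(x-s)$ and $x(r-x)$ over the $n$ numbers $x=r,\dots,r,s$. Their first three power sums are $1$, $p$ and $g(p)$.
\end{proof}

The graph of $g$ is traced by the following shuffles, introduced by \citet{SPT}.

\begin{defin}
For $n,r,s$ as above, cut $[0,1]$ into consecutive blocks of lengths $r,\dots,r,s$. The corresponding \emph{prototype} is the shuffle that translates each block $(a,b)$ onto $(1-b,1-a)$.
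\end{defin}

\begin{lem}\label{boundary}
For every $x\in[-1,1]$, each of the points $(x,\Phi(x))$ and $(x,-\Phi(-x))$ equals $(\tau(A_h),\rho(A_h))$ for some shuffle $h$.
\end{lem}
\begin{proof}
Two points on the graph of a prototype $h$ are concordant exactly when they belong to the same block. Hence $p(A_h)=P_n(r)$ and $q(A_h)=Q_n(r)$. By Lemma \ref{pq} and \eqref{gPhi}, prototypes yield all points $(x,\Phi(x))$ with $x>-1$. The shuffle $h(t)=1-t$ yields $(-1,-1)$. For the upper curve, pass from $h$ to $1-h$.
\end{proof}

The main theorem says that no copula goes beyond these two curves.

\begin{thm}\label{main}
Every copula $A$ satisfies $\rho(A)\ge\Phi(\tau(A))$. Consequently $\Omega\subseteq\Omega_\Phi$.
\end{thm}

\section{Proof of the main theorem}
Let $\sim$ be a reflexive and symmetric relation on $\{1,\dots,m\}$, in other words a graph with a loop at every vertex. Define the indicators
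\[
c_{ij}=\mathbf{1}\{i\sim j\},\qquad c_{ijk}=\mathbf{1}\{c_{ij}+c_{ik}+c_{jk}\ge2\},
\]
which are symmetric in their indices, and the forms
\[
p(\bu)=\sum_{i,j}c_{ij}u_iu_j,\qquad q(\bu)=\sum_{i,j,k}c_{ijk}u_iu_ju_k .
\]
The sums run over all ordered tuples, repeated indices included. Theorem \ref{main} will follow by sampling from its finite counterpart.

\begin{thm}\label{finite}
For every such relation and every $\bu\in\Delta_m$ we have $q(\bu)\ge g(p(\bu))$.
\end{thm}
\begin{proof}
Let $\bu$ minimize the continuous function $F=q-g\circ p$ on $\Delta_m$, and suppose that $F(\bu)<0$. After deleting the vertices of weight zero we may assume that all $u_i$ are positive. Write $p=p(\bu)$ and $q=q(\bu)$, and put
\[
d_i=\sum_jc_{ij}u_j,\qquad q_i=\sum_{j,k}c_{ijk}u_ju_k,
\]
so that $p=\sum_iu_id_i>0$ and $q=\sum_iu_iq_i$. From $c_{ijk}\ge c_{ij}c_{ik}$ we get
\begin{equation}\label{local}
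q_i\ge d_i^2 .
\end{equation}
Hence $g(p)>q\ge\sum_iu_id_i^2\ge p^2$, so $p$ is none of the numbers $1,\frac12,\frac13,\dots$. Let $n,r,s$ be the parameters of $p$ from Lemma \ref{glem}. Then $F$ is smooth near $\bu$, and we reach a contradiction in three steps.

\medskip
\emph{Step 1: $s<d_i<r$ for every $i$.}
Since $\bu$ is a minimizer in the relative interior of $\Delta_m$, the partial derivatives
\[
\frac{\partial F}{\partial u_i}(\bu)=3q_i-2g'(p)d_i=3\big(q_i-(r+s)d_i\big)
\]
are all equal. Each therefore equals their average with weights $u_i$. Together with \eqref{local} and \eqref{gid} this gives
\[
(d_i-r)(d_i-s)\le q_i-(r+s)d_i+rs=q-(r+s)p+rs=q-g(p)<0 .
\]

\emph{Step 2: $\sim$ is an equivalence relation.}
Let $i\sim j$ with $i\ne j$, and put $D=\sum_k|c_{ik}-c_{jk}|u_k$. Clearly $|d_i-d_j|\le D$, and $|d_i-d_j|<r-s$ by Step 1. Thus
\begin{equation}\label{spread}
(d_i-d_j)^2\le(r-s)D .
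\end{equation}
Let $\bu_t$ be obtained from $\bu$ by adding $t$ to $u_i$ and subtracting $t$ from $u_j$; it lies in $\Delta_m$ for small $|t|$. Because $c_{ii}=c_{ij}=c_{jj}=1$, we have $p(\bu_t)=p+2(d_i-d_j)t$. For the same reason $c_{iik}=c_{ik}$, $c_{jjk}=c_{jk}$ and $c_{ijk}=\max(c_{ik},c_{jk})$ for every $k$, so
\[
\frac{d^2}{dt^2}\,q(\bu_t)\Big|_{t=0}=6\sum_k(c_{iik}-2c_{ijk}+c_{jjk})u_k=-6D .
\]
Minimality, \eqref{gder} and \eqref{spread} now yield
\[
0\le\frac{d^2}{dt^2}\,F(\bu_t)\Big|_{t=0}=-6D-4g''(p)(d_i-d_j)^2\le-6D+\frac{3(d_i-d_j)^2}{r-s}\le-3D .
\]
Hence $D=0$. As all weights are positive, $c_{ik}=c_{jk}$ for every $k$, which proves transitivity.

\medskip
\emph{Step 3: Counting the classes.}
Let $x_1,\dots,x_\ell$ be the total weights of the equivalence classes, so that $\sum_\nu x_\nu=1$ and $\sum_\nu x_\nu^2=p$. The class of $i$ has weight $d_i$, so $s<x_\nu<r$ for all $\nu$ by Step 1. In particular $\ell r>1>(n-1)r$, whence $\ell\ge n$. It follows that
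\[
r-p=\sum_{\nu}x_\nu(r-x_\nu)>s\sum_{\nu}(r-x_\nu)=s(\ell r-1)\ge s(nr-1)=s(r-s),
\]
which contradicts \eqref{gid}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Sample $Z_1,\dots,Z_m$ from $A$, and let $i\sim j$ if $i=j$ or if $Z_i$ and $Z_j$ are concordant. Let $\hat p_m$ and $\hat q_m$ be the values of the two forms at $\bu=(\frac1m,\dots,\frac1m)$. Each is an average of indicators over tuples of indices. Only a proportion $O(1/m)$ of the tuples have a repeated index, so the means tend to $p(A)$ and $q(A)$. Indicators of disjoint tuples are independent, so the variances are $O(1/m)$. Thus $(\hat p_m,\hat q_m)\to(p(A),q(A))$ in probability.

Theorem \ref{finite} gives $\hat q_m\ge g(\hat p_m)$, and $g$ is continuous, so $q(A)\ge g(p(A))$. By Lemma \ref{pq} and \eqref{gPhi} this is the inequality $\rho(A)\ge\Phi(\tau(A))$. The upper bound follows from $\Omega=-\Omega$.
\end{proof}

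\section{Additional results}
It remains to attain the points between the two curves. We obtain each of them by shrinking a shuffle from Lemma \ref{boundary}.

\begin{thm}\label{equal}
Every point of $\Omega_\Phi$ equals $(\tau(A_h),\rho(A_h))$ for some shuffle $h$. Hence $\Omega=\Omega_\Phi$.
\end{thm}
\begin{proof}
For $\lambda>0$ put $T_\lambda(x,y)=\big(1-\lambda^2(1-x),\,1-\lambda^3(1-y)\big)$. Given a shuffle $h$ and $\lambda\in(0,1]$, define the shuffle $h_\lambda$ by $h_\lambda(t)=\lambda h(t/\lambda)$ for $t\le\lambda$ and $h_\lambda(t)=t$ for $t>\lambda$. A point $(t,t)$ with $t>\lambda$ is concordant with every other point on the graph of $h_\lambda$. So a discordant pair, or a triple with at least two discordant pairs, must lie entirely in $[0,\lambda]^2$. Passing from $h$ to $h_\lambda$ therefore multiplies $1-p$ by $\lambda^2$ and $1-q$ by $\lambda^3$. By Lemma \ref{pq}, it applies $T_\lambda$ to the pair $(\tau,\rho)$.

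Now let $z\in\Omega_\Phi$. The identity shuffle attains $(1,1)$, so assume $z\ne(1,1)$. The continuous curve $\theta\mapsto T_\theta(z)$, $\theta\ge1$, starts in the compact set $\Omega_\Phi$ and tends to infinity. Let $\theta$ be the largest parameter with $z'=T_\theta(z)\in\Omega_\Phi$. Then $z'$ is a boundary point of $\Omega_\Phi$. Since $\Phi$ is continuous and $\Phi(\pm1)=\pm1$, it lies on one of the two curves in Lemma \ref{boundary}, and so is attained by a shuffle $h$. The shuffle $h_{1/\theta}$ attains $T_{1/\theta}(z')=z$.
\end{proof}

The qualitative conclusions of \citet{SPT} can now be read off.

\begin{cor}
The region $\Omega$ is compact and simply connected, and it is not convex. Equality in \eqref{DS} is possible exactly when $\tau=-1$ or $\tau=-1+\frac2n$ for some integer $n\ge1$.
\end{cor}
\begin{proof}
The set $\Omega_\Phi$ is compact. It contains the graph of $\Phi$, which is an arc, and deformation retracts onto it along vertical segments. By \eqref{gder}, $\Phi$ is strictly concave on $[-\frac13,0]$, so the chord over this interval leaves $\Omega$. Finally, \eqref{DS} reads $q\ge p^2$. We have $g(p)=p^2$ for $p=0$ and $p=\frac1n$. For any other $p$ we have $s<p<r$, and \eqref{gid} gives $g(p)-p^2=(r-p)(p-s)>0$.
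\end{proof}

\begin{rmk}\label{razborov}
In the setting of Theorem \ref{finite}, draw three vertices independently according to $\bu$, and let $t_\nu$ be the probability that exactly $\nu$ of the three pairs are related. Then $q=t_2+t_3$ and $3p=t_1+2t_2+3t_3$, so
\[
2q=3p-1+t_0+t_2 .
\]
The theorem of \citet{Ra} on the minimal density of triangles, applied to the complementary weighted graph, says that $t_0\ge1-3p+2g(p)$. It thus amounts to $q\ge g(p)+\frac12t_2$ and implies Theorem \ref{finite}. The weaker inequality is all that is needed for $\Omega$, and it is easier for a specific reason. Along the shift in Step 2 the quantity $t_0$ is affine, whereas $q$ has second derivative $-6D$, which is enough to outweigh the concavity of $g$.
\end{rmk}

\section{Conclusions and future work}
The order structure of the plane enters the sharp inequality between $\tau$ and $\rho$ only through Lemma \ref{pq}. The rest holds for arbitrary graphs. The proof is short because we let $\tau$ vary. The perturbations of \citet{SPT} keep $\tau$ fixed, which requires three or four blocks in special position and leaves the other permutations to be classified. With the bounds of Step 1 available, any two concordant blocks can be used.

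The estimate in Step 2 has a factor of two to spare. It would be interesting to know whether this slack leads to an equally short proof of a stability statement, with explicit constants, for copulas close to the boundary of $\Omega$.

\section{Appendix}
\begin{proof}[Proof of \eqref{gPhi}]
The case $p=0$ is trivial. Let $p=P_n(r)$ and $w=r-s=nr-1\ge0$. Substituting $r=(1+w)/n$ and $s=(1-(n-1)w)/n$ gives
\[
p=\frac{1+(n-1)w^2}{n},\qquad g(p)=\frac{1+3(n-1)w^2-(n-1)(n-2)w^3}{n^2}.
\]
For $x=2p-1\in[-1+\frac2n,-1+\frac2{n-1}]$ the first identity says that $2(n-1)w^2=n-2+nx$. The second then becomes
\[
2g(p)-1=-1+\frac{2+3(n-2+nx)}{n^2}-\frac{n-2}{\sqrt2\,n^2\sqrt{n-1}}\,(n-2+nx)^{3/2},
\]
which is \eqref{Phi}.
\end{proof}

\end{document}
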